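# Exact Asymptotic Optimism for Tensor Regression with Learned Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Chi and Luo (2026) computed the expected optimism of CP and Tucker regression with the factor matrices treated as given, and found conditions under which it is smallest at the true rank. We compute it for the rank-constrained least squares estimator itself, with every factor learned from the training sample. The design is Gaussian, the sum $d$ of the mode dimensions grows, and the sample size need only satisfy $n/d\to\infty$. Each true CP component contributes $d$ effective degrees of freedom. Each superfluous component contributes an explicit larger amount, about $2.746\,d$ for a cubic third-order tensor. Raising every Tucker rank by one has the same cost. We also treat under-specified ranks, find the sharp noise level up to which the true rank minimizes optimism, and determine the smallest penalty that selects the CP rank consistently. For cubic tensors the AIC penalty is too small. The main probabilistic result identifies the energy captured by the best fixed-rank approximation of a Gaussian tensor.

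## 1 Introduction

A fitted model usually looks better on its training sample than on new data. The expected gap, called optimism, measures the complexity of a fitting procedure and underlies covariance penalties for model selection (Efron, 2004). Rosset and Tibshirani (2020) studied the version in which the test covariates are drawn afresh, and Luo and Zhu (2025) derived its leading term for linear and kernel ridge regression.

In tensor regression (Zhou, Li and Zhu, 2013), the model to be selected is a rank. Shi, Chi and Luo (2026) analyzed this problem by kernel ridge regression on features built from the factors of the coefficient tensor. Let $R$ be the true CP rank, $R_t$ the target rank and $\Delta$ the approximation error. For nondegenerate features and vanishing ridge parameter, their main theorems give the leading term
$$
\frac{2(\sigma^2+\Delta^2)}{n}\,R_t .
\tag{1.1}
$$
It follows that the true rank minimizes optimism if the noise is small enough. These theorems hold the dimensions fixed and treat the factors as nonrandom, including in the plug-in version with estimated factors. They therefore omit the cost of learning the factors from the same sample, which dominates in large dimension.

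This paper removes both restrictions. For a tensor of size $I_1\times\cdots\times I_M$, put $d=\sum_m I_m$. For $R_t\ge R$ we prove that least squares has optimism
$$
\frac{2\sigma^2}{n}\Big[Rd+(R_t-R)\,\kappa+o(d)\Big],
\qquad
\kappa=\inf_{z_1,\dots,z_M>0}\Big(1+\sum_m\frac1{z_m}\Big)\sum_m I_m\log(1+z_m).
\tag{1.2}
$$
The second term is not a parameter count. It is the squared maximum of a spin glass, and it arises because a superfluous component is free to search the noise. We obtain corresponding formulas for under-specified ranks and for Tucker models.

Several lines of work are close to ours. In fixed dimension, likelihood asymptotics at a singular point are described by a projection onto the tangent cone (Chernoff, 1954; Drton, 2009). For Tucker models that cone is known (Gao, Peng and Yuan, 2023), but its description does not give the size of the projection. For matrices, singular values supply the answer, as in Fukumizu (1999); see Agterberg and Vidal (2025) for sharp asymptotics in matrix sensing. For tensors of over-specified rank, Luo and Zhang (2022) obtain error rates up to constants.

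The rank-one noise problem is also understood. For cubic tensors, the upper bound of Dartois and McKenna (2024) and the lower bound of Bates and Sohn (2025) identify the injective norm with the ground state energy of Auffinger, Ben Arous and Černý (2013). Unequal dimensions are treated by Subag (2021), who assumes convergence of free energies, and by Stojnic (2025) and Chen and Mourrat (2026). We claim no novelty for the rank-one limit. For symmetric tensors, Azaïs, Dalmao and De Castro (2026) bound a higher-rank noise level in terms of the rank-one level.

Formula (1.2) requires the exact value at higher rank, where components can nearly cancel and a Tucker core can mix them. Lemma 3.1 shows that neither possibility gains anything to first order. To our knowledge, this higher-rank limit and the resulting optimism formulas are new.

Section 2 sets up the problem. Sections 3 and 4 state the results for CP and Tucker regression, Section 5 applies them to rank selection, and Section 6 discusses their limits. The proofs are in the Supplementary Material.

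## 2 Preliminaries

### 2.1 Notation

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_M}$, with $M\ge3$, Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $T_{(m)}$ for the mode-$m$ unfolding, $\operatorname{rank}_m(T)$ for its rank and $\times_m$ for the mode-$m$ product. The Tucker rank is $(\operatorname{rank}_m(T))_{m\le M}$. Inequalities between rank vectors are coordinatewise. For matrices, $\|\cdot\|_2$ is the operator norm and a superscript $+$ is the pseudoinverse.

A standard Gaussian tensor $G$ has independent $N(0,1)$ entries. The Gaussian width of a cone $\mathcal C$ is
$$
w(\mathcal C)=\mathbb E\sup\{\langle G,T\rangle:T\in\mathcal C,\ \|T\|\le1\}.
$$

### 2.2 Optimism Theory

We observe $y_i=\langle X_i,B\rangle+\epsilon_i$ for $i\le n$. The $X_i$ are standard Gaussian, $\epsilon_i\sim N(0,\sigma^2)$, and all are independent. The training and test errors of a tensor $T$ are
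$$
\mathcal R_n(T)=\frac1n\sum_{i=1}^n(y_i-\langle X_i,T\rangle)^2,
\qquad
\mathcal R(T)=\sigma^2+\|T-B\|^2 .
$$
The expected optimism of an estimator $\hat B$ is
$$
\mathrm{Opt}=\mathbb E\big[\mathcal R(\hat B)-\mathcal R_n(\hat B)\big].
$$
Ordinary least squares on $D$ Gaussian covariates has optimism $\sigma^2D/n+\sigma^2D/(n-D-1)$. Even in that case, the form $2\sigma^2D/n$ requires $n/D\to\infty$. We work under the analogous condition.

### 2.3 Tensor Regression

In Tucker regression the model $\mathcal K$ consists of the tensors of Tucker rank at most $t=(t_1,\dots,t_M)$. We assume $1\le t_m\le\prod_{l\ne m}t_l$, as holds for the rank of every nonzero tensor.

In CP regression $\mathcal K$ is the closure of the set of tensors of CP rank at most $R_t$, and we put $t=(R_t,\dots,R_t)$. Taking the closure ensures that best approximations exist (de Silva and Lim, 2008). Both models are closed and are preserved by linear maps applied to the modes.

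Throughout, $\hat B$ is any measurable estimator with
$$
\hat B\in\mathcal K,\qquad \mathcal R_n(\hat B)\le\inf_{\mathcal K}\mathcal R_n+\eta_n,
\tag{2.1}
$$
where $0\le\eta_n=o(\sigma^2d/n)$ is deterministic. This includes exact minimizers, as well as near-minimizers whose CP rank is at most $R_t$ without closure.

**Assumption 2.1.** We have $B=B_0\times_1U_1\cdots\times_MU_M$, where $B_0\in\mathbb R^{r_1\times\cdots\times r_M}$ has Tucker rank $r=(r_1,\dots,r_M)$ and each $U_m$ has orthonormal columns. The order $M$, the core $B_0\neq 0$, the noise level $\sigma>0$ and the target rank are fixed, while
$$
d\to\infty,\qquad I_m/d\to a_m>0,\qquad n/d\to\infty .
$$

We also write $U_m$ for its column space and put $\mathcal U=\bigotimes_mU_m$. Let $\Delta=\operatorname{dist}(B,\mathcal K)$, and let $\mathcal A$ be the set of best approximations of $B$ in $\mathcal K$. Projection onto $\mathcal U$ preserves $\mathcal K$, so $\mathcal A\subset\mathcal U$. In the coordinates given by the $U_m$, none of $\mathcal K\cap\mathcal U$, $\mathcal A$ and $\Delta$ depends on $n$.

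The next condition is needed only for exact formulas at under-specified ranks. It holds automatically if $B\in\mathcal K$.

**Assumption 2.2.** All elements of $\mathcal A$ have the same Tucker rank $s$, and at least one of the following holds:

- (i) $n/d^2\to0$.
- (ii) $\mathcal A=\{A\}$, and for some $c_1>0$ we have $\|T-B\|^2-\Delta^2\ge c_1\|T-A\|^2$ on $\mathcal K\cap\mathcal U$.

## 3 CP Regression

We first determine how much pure noise a low-rank tensor can fit. For $N_1,\dots,N_\mu\ge0$ define
$$
\kappa(N_1,\dots,N_\mu)=\inf_{z\in(0,\infty)^\mu}\Big(1+\sum_m\frac1{z_m}\Big)\sum_mN_m\log(1+z_m).
\tag{3.1}
$$
This function is nondecreasing and homogeneous of degree one. Zero arguments may be deleted, and $\kappa$ of the empty list is zero. Moreover,
$$
\kappa(N_1,\dots,N_\mu)\ge\sum_mN_m,\qquad \kappa(N)=N,\qquad \kappa(N_1,N_2)=(\sqrt{N_1}+\sqrt{N_2})^2 .
$$
The lower bounds here follow from $\log(1+z)\ge(1/z+1/2)^{-1}$ and Cauchy–Schwarz. The two equalities then follow by taking $z_m=\varepsilon/\sqrt{N_m}$ with $\varepsilon\to0$.

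For a vector $k$ of nonnegative integers, let $\mathcal C_k$ be the union of the spaces $\bigotimes_m(U_m\oplus V_m)$ over subspaces $V_m\perp U_m$ of dimension $k_m$.

**Lemma 3.1** (Energy of a Low-Rank Fit to Gaussian Noise). *Fix $k$ and an integer $j\ge1$.*

*(a) Under Assumption 2.1, $w(\mathcal C_k)^2\le\kappa(k_1I_1,\dots,k_MI_M)+o(d)$.*

*(b) Let $\mu\ge2$, and let each $p_m/d$ have a positive finite limit. The cone $\mathcal P_j$ of tensors of CP rank at most $j$ in $\mathbb R^{p_1\times\cdots\times p_\mu}$ satisfies $w(\mathcal P_j)^2\ge j\,\kappa(p_1,\dots,p_\mu)-o(d)$.*

*In particular, the tensors of CP rank at most $j$ and those of Tucker rank at most $(j,\dots,j)$ both have squared width $j\,\kappa(I_1,\dots,I_M)+o(d)$.*

For cubic tensors the proof shows that the infimum in (3.1) is attained at equal $z_m$. Thus
$$
\kappa(I_1,\dots,I_M)/d=\min_{z>0}(1+M/z)\log(1+z),
\tag{3.2}
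$$
which is about $2.746$ for $M=3$ and $3.219$ for $M=4$.

**Assumption 3.1.** Assumption 2.1 holds, and $B$ has an $R$-term CP decomposition whose factor matrices have full column rank.

Under this assumption $B$ has CP rank $R$ and Tucker rank $(R,\dots,R)$. The factors need not be orthogonal or incoherent.

**Theorem 3.1** (Optimism of CP Least Squares at the True Rank). *Under Assumption 3.1, if $R_t=R$ then*
$$
\mathrm{Opt}^{(\mathrm{true})}=\frac{2\sigma^2}{n}\big[Rd+o(d)\big].
$$

Learning the factors therefore multiplies (1.1) by $d$. Above the true rank the multiplier changes. The next theorem is our main result.

**Theorem 3.2** (Optimism of CP Least Squares at an Over-Specified Rank). *Under Assumption 3.1, if $R_t>R$ then*
$$
\mathrm{Opt}^{(\mathrm{over})}=\frac{2\sigma^2}{n}\big[D+o(d)\big],
\qquad D=Rd+(R_t-R)\,\kappa(I_1,\dots,I_M).
$$
*More precisely, for $R_t\ge R$, both $\|\hat B-B\|^2$ and $\mathcal R_n(B)-\mathcal R_n(\hat B)$ equal $\sigma^2D/n$ up to an error that is $o(\sigma^2 d/n)$ in $L^1$.*

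Below the true rank, the omitted signal acts as additional noise.

**Theorem 3.3** (Optimism of CP Least Squares at an Under-Specified Rank). *Under Assumption 3.1, let $R_t<R$, and suppose every $A\in\mathcal A$ has Tucker rank $(R_t,\dots,R_t)$. Then*
$$
\mathrm{Opt}^{(\mathrm{under})}\ge\frac{2(\sigma^2+\Delta^2)}{n}\big[R_td+o(d)\big],
$$
*with equality under Assumption 2.2.*

These formulas determine when the true rank is the minimizer.

**Proposition 3.1.** *Under Assumption 3.1, for $R_t>R$,*
$$
\frac{\mathrm{Opt}^{(\mathrm{over})}}{\mathrm{Opt}^{(\mathrm{true})}}\to1+\frac{R_t-R}{R}\,\kappa(a_1,\dots,a_M)>1 .
$$
*In the setting of Theorem 3.3, $\mathrm{Opt}^{(\mathrm{under})}>\mathrm{Opt}^{(\mathrm{true})}$ for all large $n$ if $\Delta^2>\sigma^2(R-R_t)/R_t$. If Assumption 2.2 holds and $\Delta^2<\sigma^2(R-R_t)/R_t$, then $\mathrm{Opt}^{(\mathrm{under})}<\mathrm{Opt}^{(\mathrm{true})}$ for all large $n$.*

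Thus the sufficient condition that Shi, Chi and Luo (2026) found for given CP factors is the sharp threshold when the factors are learned.

**Remark 3.1.** Suppose $B$ has orthonormal factors and weights $\lambda_1\ge\dots\ge\lambda_R>0$. The Eckart–Young theorem, applied to each unfolding, gives the rank hypothesis of Theorem 3.3. If $\lambda_{R_t}>\lambda_{R_t+1}$, the truncation $A$ is also a best approximation of $A+(\lambda_{R_t}/\lambda_{R_t+1})(B-A)$. Expanding this statement gives Assumption 2.2(ii) with $c_1=1-\lambda_{R_t+1}/\lambda_{R_t}$.

**Remark 3.2.** Assumption 2.2 cannot simply be dropped. If $\mathcal A$ contains distinct $A,A'$, then
$$
\mathrm{Opt}\ge\tfrac12\mathbb E|\mathcal R_n(A)-\mathcal R_n(A')|-\eta_n\ge cn^{-1/2}-\eta_n
$$
by the central limit theorem. This is of larger order than $d/n$ when $n/d^2\to\infty$.

## 4 Tucker Regression

For $A\in\mathcal A$ of Tucker rank $s$, let $\mathcal L_m(A)$ consist of the tensors whose mode-$m$ unfolding has columns in $U_m^\perp$ and rows in the row space of $A_{(m)}$. These spaces are orthogonal to each other and to $\mathcal U$. Put
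$$
\mathcal L(A)=\bigoplus_m\mathcal L_m(A),\qquad
\mathcal N(A)=\mathcal C_{t-s}\cap\big(\mathcal U\oplus\mathcal L(A)\big)^\perp .
\tag{4.1}
$$
The space $\mathcal L(A)$ has dimension $\sum_ms_m(I_m-r_m)$ and describes movements of the existing factors. The cone $\mathcal N(A)$ accounts for the unused rank. For a set $S$ of modes, write $I_S=(I_m)_{m\in S}$.

**Theorem 4.1** (Optimism of Tucker Least Squares at the True or an Over-Specified Rank). *Under Assumption 2.1, let $t\ge r$, $k=t-r$ and $S=\{m:k_m>0\}$. Then*
$$
\mathrm{Opt}=\frac{2\sigma^2}{n}\Big[\sum_mr_mI_m+W+o(d)\Big],\qquad W=w(\mathcal N(B))^2,
$$
*and*
$$
\kappa(I_S)-o(d)\le W\le\kappa(k_1I_1,\dots,k_MI_M)+o(d).
$$
*If all nonzero $k_m$ equal $j$, then $W=j\,\kappa(I_S)+o(d)$.*

The modes interact. For a $p\times p\times p$ tensor, raising the rank by one in one, two or three modes adds about $p$, $4p$ or $8.24\,p$ degrees of freedom. The numbers of added parameters are about $p$, $2p$ and $3p$.

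The next result also allows a target that is too small in some modes and too large in others.

**Theorem 4.2** (Optimism of Tucker Least Squares at an Under-Specified Rank). *Under Assumption 2.1, every target rank satisfies*
$$
\mathrm{Opt}\ge\frac{2(\sigma^2+\Delta^2)}{n}\Big[\min_{A\in\mathcal A}\sum_m\operatorname{rank}_m(A)I_m-o(d)\Big].
\tag{4.2}
$$
*This bound holds for CP models as well. If Assumption 2.2 holds for a Tucker model, and $t_m-s_m$ equals $j$ on a possibly empty set $S$ and zero elsewhere, then*
$$
\mathrm{Opt}=\frac{2(\sigma^2+\Delta^2)}{n}\Big[\sum_ms_mI_m+j\,\kappa(I_S)+o(d)\Big].
$$

**Proposition 4.1.** *Under Assumption 2.1, the optimism at $t\ne r$ exceeds that at $r$ for all large $n$ if $t\ge r$, or if*
$$
(\sigma^2+\Delta^2)\min_{A\in\mathcal A}\sum_m\operatorname{rank}_m(A)a_m>\sigma^2\sum_mr_ma_m .
$$
*Under Assumption 2.2 with $s=t$, the latter condition reads*
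$$
\frac{\Delta^2}{\sigma^2}>\frac{\sum_m(r_m-t_m)a_m}{\sum_mt_ma_m},
\tag{4.3}
$$
*and the reverse strict inequality reverses the conclusion.*

With given factors, the threshold of Shi, Chi and Luo (2026) is $\prod_m(r_m/t_m)-1$. The threshold (4.3) is never larger. For $r=(3,3,3)$ and $t=(2,2,2)$ it is $1/2$ instead of $19/8$.

**Remark 4.1.** In Theorems 3.1, 3.2 and 4.1, the core and $\sigma$ may vary with $n$ while the ranks stay fixed. It suffices that $\lambda_B/\sigma\gg\sqrt{d/n}$, where $\lambda_B$ is the least nonzero singular value among the unfoldings of $B$.

## 5 Rank Selection

Fix $R_{\max}>R$ and $\pi>0$. Let $\hat B_j$ be the CP estimator of target rank $j$, and let $\hat R$ minimize
$$
n\log\mathcal R_n(\hat B_j)+\pi jd,\qquad1\le j\le R_{\max}.
$$
To first order, AIC corresponds to $\pi=2$.

**Corollary 5.1** (Minimal Penalty for the CP Rank). *Under Assumption 3.1,*
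$$
\mathbb P(\hat R=R)\to1\ \text{ if }\pi>\kappa(a),\qquad
\mathbb P(\hat R=R_{\max})\to1\ \text{ if }\pi<\kappa(a),
$$
*where $a=(a_1,\dots,a_M)$. For cubic tensors of every order $M\ge3$, AIC selects $R_{\max}$ with probability tending to one.*

Shi, Chi and Luo (2026) report that AIC misses the CP rank in simulations of size $10\times8\times12$. For these proportions, monotonicity gives $\kappa(a)\ge\frac8{30}\kappa(1,1,1)>2$, so the corollary is consistent with their observation.

## 6 Discussion

The conclusion that optimism is minimized at the true rank survives the estimation of the factors. The size of the optimism changes by a factor of order $d$, superfluous components cost more than their parameters, and the Tucker noise threshold changes.

Some questions remain. When the positive Tucker excesses $k_m$ are unequal, Theorem 4.1 gives the optimism in terms of a Gaussian width, for which we have bounds but no closed form. We give no rate for the $o(d)$ terms and do not treat $n\asymp d$. Finally, the results concern global near-minimizers. A local algorithm such as alternating least squares need not satisfy (2.1), and its optimism may differ.

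# Supplementary Material

## A Proofs and Technical Details

We use Gaussian concentration and the inequalities of Slepian, Gordon and Dudley in their standard forms (Vershynin, 2018). Constants $C$ do not depend on $n$ or $d$.

Let $\mathbb S_b$ be the set of unit tensors with all mode ranks at most a fixed $b$. Discretizing the core and the orthonormal factors gives an $\varepsilon$-net of $\mathbb S_b$ with at most $(C/\varepsilon)^{Cd}$ points. Dudley's inequality then gives
$$
\mathbb E\sup_{T\in\mathbb S_b}\langle G,T\rangle\le C\sqrt d .
\tag{A.1}
$$
For a chi variable and $c,z>0$, the inequality $c\chi\le\frac{z\chi^2}{2(1+z)}+\frac{c^2(1+z)}{2z}$ gives
$$
\log\mathbb Ee^{c\chi_N}\le\frac{c^2}2\Big(1+\frac1z\Big)+\frac N2\log(1+z).
\tag{A.2}
$$

We need two results from spin glass theory.

**Talagrand's positivity principle** (Panchenko, 2007, Theorem 1). On the unit sphere of $\mathbb R^N$ let $\Gamma(x)=v\sum_{j\ge1}2^{-j}u_jg_j(x)$. Here the $u_j$ are uniform on $[0,1]$, the $g_j$ are centered Gaussian processes with covariance $\langle x,x'\rangle^j$, and all are independent. For a probability measure $\nu$ on the sphere, let $\nu_\Gamma$ be the probability measure proportional to $e^{\Gamma}\nu$. For every $\delta>0$ there is a $v$, independent of $N$ and $\nu$, such that
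$$
\mathbb E\,\nu_\Gamma^{\otimes2}\{\langle x,x'\rangle\le-\delta\}\le\delta .
$$

**Spherical ground state formula** (Chen and Sen, 2017, Theorem 1). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $H$ be a centered Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $\xi(\langle x,x'\rangle)$. Then $p^{-1/2}\mathbb E\max H$ converges to the minimum of $\frac12\int_0^1(\xi''\phi+1/\phi)$. The minimum is over positive functions $\phi(q)=L-\int_0^q\alpha$ with $\alpha$ nonnegative and nondecreasing. We use only the consequence
$$
\lim_{p\to\infty}p^{-1/2}\,\mathbb E\max H\ge\int_0^1\sqrt{\xi''(q)}\,dq .
\tag{A.3}
$$

### A.1 A Comparison Inequality for Matrix Overlaps

The covariance inequality needed for Tucker tensors holds when the overlap matrices of the factors are symmetric positive semidefinite, but can fail otherwise. The next lemma shows that this suffices.

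That a small perturbation makes overlaps symmetric is due to Panchenko (2018), and arXiv:2612.20278 uses this for a matrix Gordon inequality. We derive the version we need from the scalar positivity principle.

**Lemma A.1.** *Fix $k_1,\dots,k_\mu\ge1$. Let $\psi\ge0$ be a continuous function of tuples $Q=(Q_m)$ of $k_m\times k_m$ matrices with $\|Q_m\|_2\le1$. Suppose $\psi$ vanishes when every $Q_m$ is symmetric positive semidefinite. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\psi$, with the following property.*

*Let $\Theta$ be finite, let $V_m(\theta)$ have $k_m$ orthonormal columns, and put $Q_m(\theta,\theta')=V_m(\theta)^{\mathsf T}V_m(\theta')$. If centered Gaussian processes $X,Y$ on $\Theta$ have equal variances and*
$$
\mathbb EX_\theta X_{\theta'}\ge\mathbb EY_\theta Y_{\theta'}-\psi(Q(\theta,\theta')),
$$
*then $\mathbb E\max X\le\mathbb E\max Y+\sqrt{\varepsilon(\log|\Theta|+C_\varepsilon)}$.*

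*Proof.* If a real matrix $Q_m$ is not symmetric positive semidefinite, some complex unit vector $u$ has $u^*Q_mu\notin[0,\infty)$. Then $\operatorname{Re}[(u^*Q_mu)^j]<0$ for some integer $j\ge1$.

By compactness there are $\delta>0$ and finitely many functions $K_1,\dots,K_J$ of the form $Q\mapsto\operatorname{Re}[(u^*Q_mu)^j]$ such that
$$
\{\psi\ge\varepsilon/4\}\subset\bigcup_{i\le J}\{K_i<-\delta\}.
$$
Decrease $\delta$ so that $J\delta\max\psi\le\varepsilon/4$.

Each $K_i(Q(\theta,\theta'))$ is the real inner product of the unit vectors $(V_m(\theta)u)^{\otimes j}$ and $(V_m(\theta')u)^{\otimes j}$. Evaluate independent copies of the positivity perturbation at these vectors to obtain $\Gamma_1(\theta),\dots,\Gamma_J(\theta)$. Their sum $\Gamma$ is centered, and it is conditionally Gaussian with bounded variance. Hence $\log\mathbb Ee^{\Gamma(\theta)}\le C_\varepsilon$.

Take $X,Y,\Gamma$ independent and, for $\beta>0$, set
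$$
F(x)=\frac1\beta\,\mathbb E\log\sum_\theta\exp\big(\beta\sqrt x\,X_\theta+\beta\sqrt{1-x}\,Y_\theta+\Gamma(\theta)\big).
$$
Let $\theta,\theta'$ be conditionally independent draws from the corresponding Gibbs measure. Condition on $X$, $Y$ and all perturbations except $\Gamma_i$. The positivity principle then gives $\mathbb P\{K_i(Q(\theta,\theta'))<-\delta\}\le\delta$. Therefore $\mathbb E\psi(Q(\theta,\theta'))\le\varepsilon/2$.

Since the variances agree, Gaussian integration by parts gives $F'(x)\le\frac\beta2\mathbb E\psi\le\beta\varepsilon/4$. Jensen's inequality in $\Gamma$ gives
$$
F(1)\ge\mathbb E\max X,\qquad F(0)\le\mathbb E\max Y+(\log|\Theta|+C_\varepsilon)/\beta .
$$
Optimizing over $\beta$ finishes the proof. ∎

When $\log|\Theta|=O(d)$, the error in Lemma A.1 is $o(\sqrt d)$.

### A.2 Proof of Lemma 3.1(a)

Let $S=\{m:k_m>0\}$ and $\mu=|S|$. The case $\mu=0$ is trivial. Sums and products below run over $S$.

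A unit tensor in $\mathcal C_k$ has the form
$$
T(H,V)=H\times_1[U_1\ V_1]\cdots\times_M[U_M\ V_M],
$$
where $H$ is a unit core of fixed size and $V_m$ has orthonormal columns in $U_m^\perp$.

Replacing $H$ and the $V_m$ by points of $\delta$-nets changes $T$ by a tensor of bounded rank and norm $O(\delta)$. By (A.1), this changes the expected supremum by at most $C\delta\sqrt d$. The net of cores has bounded size, so by concentration maximizing over it adds $O(1)$. It thus suffices to bound
$$
w_H=\mathbb E\max_{V\in\mathcal V}\langle G,T(H,V)\rangle
$$
for one fixed $H$ and a set $\mathcal V$ with $\log|\mathcal V|=O(d)$.

The following construction extends the lifted comparison used at rank one by Stojnic (2025). Fix $z_m>0$, let $c\asymp\sqrt d$, and put $N=\lceil e^{(\mu-1)c^2/2}\rceil$. For $i\le N$ and $V\in\mathcal V$ define
$$
X_{i,V}=\langle G^{i},T(H,V)\rangle+\sqrt{\mu-1}\,\zeta_i,\qquad
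Y_{i,V}=\sum_m\big\langle G^{i}_m,\,H\times_m[U_m\ V_m]\big\rangle .
$$
All the $G^i$, $G^i_m$ and $\zeta_i$ are independent standard Gaussians of the appropriate sizes. Both processes have variance $\mu$, and both have zero covariance between different $i$.

Let $\bar Q_m$ be the operator on cores that applies $\mathrm{Id}_{r_m}\oplus V_m^{\mathsf T}V_m'$ in mode $m$. For equal $i$, the covariance of $X$ minus that of $Y$ is
$$
\Big\langle H,\Big(\prod_m\bar Q_m+(\mu-1)\mathrm{Id}-\sum_m\bar Q_m\Big)H\Big\rangle .
\tag{A.4}
$$
Induction from $(1-q)(1-q')\ge0$ gives
$$
\prod_mq_m+\mu-1\ge\sum_mq_m\qquad(q_m\in[-1,1]).
\tag{A.5}
$$
The $\bar Q_m$ are commuting contractions. When they are symmetric they can be diagonalized simultaneously, and (A.5) shows that (A.4) is nonnegative. Apply Lemma A.1 with $\psi$ the negative part of (A.4). It gives $\mathbb E\max X\le\mathbb E\max Y+o(\sqrt d)$.

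Choosing $i$ to maximize $\zeta_i$ shows that
$$
\mathbb E\max X\ge w_H+(\mu-1)c-o(\sqrt d).
$$
The unit tensors $H\times_m[U_m\ V_m]$ depend affinely on $V_m$. They therefore lie in a linear space of dimension at most $1+k_m(I_m-r_m)\le k_mI_m$. Hence $\max_VY_{i,V}$ is stochastically dominated by a sum of independent variables $\chi_{k_mI_m}$, and
$$
\mathbb E\max Y\le\frac1c\Big(\log N+\sum_m\log\mathbb Ee^{c\chi_{k_mI_m}}\Big).
$$
Combining these bounds with (A.2),
$$
w_H\le\frac c2\Big(1+\sum_m\frac1{z_m}\Big)+\frac1{2c}\sum_mk_mI_m\log(1+z_m)+o(\sqrt d).
$$
The minimizing $c$ has order $\sqrt d$, and the minimum is the square root of the objective in (3.1). Divide by $\sqrt d$ and let $d\to\infty$. Then let $\delta\to0$ and take the infimum over $z$. ∎

### A.3 Proof of Lemma 3.1(b)

For $\mu=2$, the squared supremum is the sum of the $j$ largest squared singular values of a Gaussian matrix. By the Marchenko–Pastur law each is at least $(\sqrt{p_1}+\sqrt{p_2})^2-o_P(d)$, which proves the claim.

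Now let $\mu\ge3$, and in this proof write $a_m=\lim p_m/d$. Let $f(G)$ be the maximum of $\langle G,T\rangle$ over unit rank-one tensors.

**Step 1: choice of parameters.** Put
$$
\xi_z(q)=\int_0^q\frac{x\,dx}{1+z(1-x)},\qquad
h(z)=\xi_z(1)=\frac{(1+z)\log(1+z)}{z^2}-\frac1z .
$$
The function $h$ decreases from $1/2$ to $0$ on $(0,\infty)$. For $c_0>0$, the equation
$$
a_m=c_0^2(1+z_m)/z_m^2
$$
has a unique positive solution $z_m$, which increases continuously from $0$ to $\infty$ with $c_0$. Since $\mu/2>1$, we can choose $c_0$ so that the numbers $h_m=h(z_m)$ sum to one.

Set $u=c_0(1+\sum_m1/z_m)$. Then
$$
\sum_ma_m\log(1+z_m)=c_0^2\sum_m(h_m+1/z_m)=c_0u .
\tag{A.6}
$$
The objective defining $\kappa(a)$ therefore equals $u^2$ at this $z$, and $u^2\ge\kappa(a)$.

**Step 2: the rank-one lower bound.** The idea of comparing with a single-species model through positivity is from Bates and Sohn (2025), who also credit Issa. We use a separate mixture for each mode.

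The power series of $\xi_z$ has nonnegative coefficients and starts at degree two, and $\xi_z'(1)=1$. Thus $\xi_{z_m}/h_m$ is a probability generating function with mean $1/h_m$. For $q_m\in[0,1]$, Jensen's inequality and the weighted arithmetic–geometric mean inequality give
$$
\sum_m\xi_{z_m}(q_m)\ge\sum_mh_mq_m^{1/h_m}\ge\prod_mq_m .
\tag{A.7}
$$

On a product of $\delta$-nets of the unit spheres, let $Y_x=\langle G,x_1\otimes\cdots\otimes x_\mu\rangle$ and $X_x=\sum_mH_m(x_m)$. Here the $H_m$ are independent centered Gaussian processes with covariances $\xi_{z_m}(\langle x_m,x_m'\rangle)$. Both $X$ and $Y$ have variance one. By (A.7) and Lemma A.1 with $k_m=1$,
$$
\mathbb Ef\ge\sum_m\mathbb E\max_{\text{net}}H_m-o(\sqrt d).
$$

Truncating the series of $\xi_{z_m}$ removes an independent centered process, so it cannot increase the expected maximum. The truncated process has increment variance at most $\|x_m-x_m'\|^2$. By Dudley's inequality, passing from the net to the sphere costs at most $C\delta\sqrt{d\log(1/\delta)}$.

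Apply (A.3), let $\delta\to0$, and remove the truncation by monotone convergence. Since $\xi_z''(q)=(1+z)/(1+z(1-q))^2$, we obtain
$$
\liminf\frac{\mathbb Ef}{\sqrt d}\ge\sum_m\sqrt{a_m}\,\frac{\sqrt{1+z_m}}{z_m}\log(1+z_m)=c_0\sum_m(h_m+1/z_m)=u .
\tag{A.8}
$$

**Step 3: the variance of $f$ vanishes.** Let $\zeta$ be an independent standard normal variable. By (A.5) and Slepian's inequality, $f+\sqrt{\mu-1}\,\zeta$ is stochastically dominated by a sum of independent $\chi_{p_m}$. For all positive $c$ and $z_m'$, (A.2) then gives
$$
\log\mathbb Ee^{cf}\le\frac{c^2}2\Big(1+\sum_m\frac1{z_m'}\Big)+\frac12\sum_mp_m\log(1+z_m').
$$
Jensen's inequality yields $(\mathbb Ef)^2\le\kappa(p)$. With (A.8), this shows $u^2=\kappa(a)$ and proves (3.2). Taking $z'=z$ and $c=c_0\sqrt d$, and using (A.6) and (A.8), we also get
$$
\log\mathbb Ee^{cf}-c\,\mathbb Ef\le o(d).
\tag{A.9}
$$

The left side is at least $c^2\operatorname{Var}(f)/2$. This follows from the convexity theorem of W.-K. Chen (2023); here is a direct argument.

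Let $(G_x)_{0\le x\le1}$ be a standard tensor-valued Brownian motion. Let $T_*=\nabla f(G_1)$ be the almost surely unique maximizing tensor, and put $Y_x=\mathbb E[T_*\mid G_x]$. The Clark–Ocone formula gives
$$
\operatorname{Var}f=\int_0^1\mathbb E\|Y_x\|^2\,dx .
\tag{A.10}
$$
The variational formula of Boué and Dupuis (1998), with the bounded adapted drift $cY_x$, gives
$$
\log\mathbb Ee^{cf}\ge\mathbb E\Big[cf\Big(G_1+c\int_0^1Y_x\,dx\Big)-\frac{c^2}2\int_0^1\|Y_x\|^2dx\Big].
$$
We have $f(G_1+H)\ge f(G_1)+\langle T_*,H\rangle$ and $\mathbb E\langle T_*,Y_x\rangle=\mathbb E\|Y_x\|^2$. The right side is therefore at least $c\,\mathbb Ef+c^2\operatorname{Var}(f)/2$. By (A.9), $\operatorname{Var}f\to0$.

**Step 4: nearly orthogonal maximizers.** We follow the route from small variance to multiple peaks in Chatterjee (2014). Fix $x\in(0,1)$. Continue the Brownian motion from time $x$ in $j$ conditionally independent ways, and let $T_1,\dots,T_j$ be the maximizers at time one.

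Since $Y$ is a martingale, the integrand in (A.10) is nondecreasing. Hence, for $i\ne l$,
$$
\mathbb E\langle T_i,T_l\rangle=\mathbb E\|Y_x\|^2\le\frac{\operatorname{Var}f}{1-x}\to0 .
$$
So $T=\sum_iT_i\in\mathcal P_j$ satisfies $\mathbb E\|T\|^2=j+o(1)$. Also $\mathbb E[G_x\mid G_1]=xG_1$, so $\mathbb E\langle G_x,T\rangle=jx\,\mathbb Ef$.

Let $\omega$ be the supremum of $\langle G_x/\sqrt x,\cdot\rangle$ over unit tensors in $\mathcal P_j$. Cauchy–Schwarz gives
$$
\mathbb E\omega^2\ge\frac{j^2x(\mathbb Ef)^2}{j+o(1)} .
$$
Finally $w(\mathcal P_j)^2\ge\mathbb E\omega^2-1$, because $\omega$ is a 1-Lipschitz function of a standard Gaussian tensor. Apply (A.8) and let $x\to1$. ∎

### A.4 Local Geometry of the Models

Let $P_m$ be the projection onto $U_m$, and put $P_m^\perp=\mathrm{Id}-P_m$. Let $\Pi$ be the projection onto $\mathcal U$, and write $T^\perp=T-\Pi T$.

Every $A\in\mathcal A$ is nonzero, because $B\ne0$ and $\mathcal K$ contains all rank-one tensors. Let $\lambda_A$ be the least nonzero singular value among its unfoldings. We use the definitions (4.1) for both models.

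The next lemma is a quantitative relative of the tangent cone description of Gao, Peng and Yuan (2023). Its error in part (a) is proportional to $\|T^\perp\|$, which lets us handle degenerate best approximations.

**Lemma A.2.** *Let $A\in\mathcal A$ and $T\in\mathcal K$. There is a constant $C$, depending only on $M$, such that the following hold.*

*(a) If $\|T-A\|\le\lambda_A/2$, then $T^\perp=\ell+Z+E$ with $\ell\in\mathcal L(A)$, $Z\in\mathcal N(A)$ and*
$$
\|E\|\le C\|T^\perp\|\,\|T-A\|/\lambda_A .
$$

*(b) If $\ell\in\mathcal L(A)$ and $\|\ell\|\le\lambda_A$, there is $\tilde T\in\mathcal K$ with $\Pi\tilde T=\Pi T$ and*
$$
\|\tilde T-T-\ell\|\le C\|\ell\|\big(\|T-A\|+\|\ell\|\big)/\lambda_A .
$$

*Proof.* (a) Let $s$ be the Tucker rank of $A$. Put $H=T-A$ and $\rho=\|T^\perp\|\le\|H\|$, and define
$$
F_m=H_{(m)}A_{(m)}^+,\qquad J_m=P_m^\perp F_m(\mathrm{Id}+F_m)^{-1}.
$$
We have $\|F_m\|_2\le1/2$ and $\|P_m^\perp H_{(m)}\|\le\rho$, so $\|J_m\|_2\le2\rho/\lambda_A\le1$. The identity $J_m=(P_m^\perp-J_m)F_m$ gives
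$$
\|A\times_mJ_m\|\le\rho+\|J_m\|_2\|H\|\le2\rho .
$$

Since $T_{(m)}A_{(m)}^+=(\mathrm{Id}+F_m)A_{(m)}A_{(m)}^+$, the column space of $T_{(m)}$ contains the $s_m$-dimensional space $(\mathrm{Id}+F_m)\operatorname{col}(A_{(m)})$. The map $\mathrm{Id}-J_m$ sends this space into $U_m$, because
$$
(\mathrm{Id}-J_m)(\mathrm{Id}+F_m)=\mathrm{Id}+P_mF_m .
$$
As $\operatorname{rank}_m(T)\le t_m$, it follows that
$$
T'=T\times_1(\mathrm{Id}-J_1)\cdots\times_M(\mathrm{Id}-J_M)\in\mathcal C_{t-s}.
$$

Expanding the product gives $T=T'+\sum_mA\times_mJ_m+E$. Each term of $E$ applies at least one $J_m$ to $H$ or at least two to $A$. Hence $\Pi E=0$ and $\|E\|\le C\rho\|H\|/\lambda_A$. Also $A\times_mJ_m\in\mathcal L_m(A)$.

Both $\Pi$ and the projection $P_{\mathcal L}$ onto $\mathcal L(A)$ preserve each space $\bigotimes_m(U_m\oplus V_m)$. Thus $Z=T'-\Pi T'-P_{\mathcal L}T'$ lies in $\mathcal N(A)$. Take $\ell=P_{\mathcal L}T'+\sum_mA\times_mJ_m$.

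(b) Write $\ell=\sum_m\ell_m$ with $\ell_m\in\mathcal L_m(A)$, and put $J_m=(\ell_m)_{(m)}A_{(m)}^+$. Then $A\times_mJ_m=\ell_m$, $P_mJ_m=0$ and $\|J_m\|_2\le\|\ell\|/\lambda_A$. Set $\tilde T=T\times_1(\mathrm{Id}+J_1)\cdots\times_M(\mathrm{Id}+J_M)$ and expand as before. ∎

Elements of $\mathcal K$, $\mathcal U$, $\mathcal L(A)$ and $\mathcal N(A)$ have bounded mode ranks. So do the remainders in Lemma A.2, which are sums of boundedly many such elements.

### A.5 A General Optimism Formula

Write $\tau^2=\sigma^2+\Delta^2$.

**Proposition A.1.** *Under Assumption 2.1, the bound (4.2) holds for both models, and $\mathcal R_n(\hat B)\to\tau^2$ in probability.*

*Suppose also that Assumption 2.2 holds, and that a sequence $W\ge0$ satisfies:*

1. *$w(\mathcal N(A))^2\le W+o(d)$ for each $A\in\mathcal A$.*
2. *For some $A_0\in\mathcal A$ there is a closed symmetric cone $\mathcal N_0\subset\mathcal N(A_0)$ with $A_0+\mathcal N_0\subset\mathcal K$ and $w(\mathcal N_0)^2\ge W-o(d)$.*

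*Put $D=\sum_ms_mI_m+W$. Then both*
$$
\mathcal E=\mathcal R(\hat B)-\tau^2\qquad\text{and}\qquad\mathcal G=\mathcal R_n(A_0)-\mathcal R_n(\hat B)
$$
*equal $\tau^2D/n+o(d/n)$ in $L^1$, and $\mathrm{Opt}=2\tau^2(D+o(d))/n$.*

*Proof.* For the first assertion take any $A_0\in\mathcal A$ and $\mathcal N_0=\{0\}$. In either case $\mathbb E\mathcal R_n(A_0)=\tau^2$, so $\mathrm{Opt}=\mathbb E\mathcal E+\mathbb E\mathcal G$.

Write $O_*(x_n)$ for a random variable whose ratio to $x_n$ is eventually bounded in $L^q$ for each finite $q$. Fix $b$ large enough to bound all mode ranks that occur in Section A.4.

**Step 1: the design.** Let $\mathbf XT=(\langle X_i,T\rangle)_{i\le n}$. By (A.1), Gordon's inequality and concentration,
$$
\mathbb P\Big\{\sup_{\mathbb S_{2b}}\big|\|\mathbf XT\|-\sqrt n\big|>C\sqrt d+x\Big\}\le2e^{-x^2/2}.
\tag{A.11}
$$
Let $\gamma=\inf_{\mathbb S_b}\|\mathbf XT\|/\sqrt n$, and take $\varepsilon\le1/16$. Suppose $\gamma\le\varepsilon$ and $\sup_{\mathbb S_{2b}}\|\mathbf XT\|\le\sqrt{n/\varepsilon}$. Then some point of an $\varepsilon^{3/2}$-net of $\mathbb S_b$ has $\|\mathbf XT\|\le2\varepsilon\sqrt n$. For a fixed point this has probability at most $(4\varepsilon)^n$. For $n/d$ large, therefore,
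$$
\mathbb P(\gamma\le\varepsilon)\le(C\varepsilon^{-3/2})^{Cd}(4\varepsilon)^n+2e^{-n/(8\varepsilon)}\le3\varepsilon^{n/4}.
$$
Hence $\gamma^{-1}=O_*(1)$.

Let $\Psi$ be the matrix with rows $(\Pi X_i,\epsilon_i/\sigma)$, written in orthonormal coordinates. It is standard Gaussian with a fixed number of columns. Put
$$
v(T)=(B-\Pi T,\sigma),\qquad\Xi=\Psi^{\mathsf T}\Psi/n-\mathrm{Id}=O_*(n^{-1/2}).
$$
Then $y-\mathbf X\Pi T=\Psi v(T)$.

Let $\Omega=\Psi(\Psi^{\mathsf T}\Psi)^{-1/2}$ and $G_l=\sum_i\Omega_{il}X_i^\perp$. The matrix $\Omega$ has orthonormal columns and is independent of the $X_i^\perp$. So the $G_l$ are independent standard Gaussians in $\mathcal U^\perp$. With $g[v]=n^{-1/2}\sum_lv_lG_l$, we have the identity
$$
\mathcal R_n(T)=\mathcal R_n(\Pi T)-2\big\langle g[(\mathrm{Id}+\Xi)^{1/2}v(T)],T^\perp\big\rangle+\frac1n\|\mathbf XT^\perp\|^2 .
\tag{A.12}
$$
By (A.1) and concentration there is $\Lambda=O_*(\sqrt{d/n})$ such that
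$$
|\langle g[v],H\rangle|\le\Lambda\|v\|\|H\|
\tag{A.13}
$$
for all $v$ and all $H\in\mathcal U^\perp$ with mode ranks at most $b$.

Abbreviate $g_T=g[v(T)]$. Consider any random $T\in\mathcal K$ with $\|v(T)\|=O_P(1)$ and $\|T^\perp\|=O_P(\sqrt{d/n})$. Then (A.11)–(A.13) give
$$
\mathcal R_n(T)=\mathcal R_n(\Pi T)-2\langle g_T,T^\perp\rangle+\|T^\perp\|^2+o_P(d/n).
\tag{A.14}
$$
For fixed $A\in\mathcal A$, the tensor $g_A$ is $\tau/\sqrt n$ times a standard Gaussian in $\mathcal U^\perp$. Its supremum over the unit ball of a deterministic cone $\mathcal C\subset\mathcal U^\perp$ is therefore
$$
\tau\big(w(\mathcal C)+O_P(1)\big)/\sqrt n .
\tag{A.15}
$$

**Step 2: rates and moments.** Put $\rho=\|\hat B^\perp\|$ and $e=\|\Pi\hat B-B\|^2-\Delta^2\ge0$, so that $\mathcal E=e+\rho^2$. By (2.1),
$$
\gamma\|\hat B-A_0\|\le2\sqrt{\mathcal R_n(A_0)+\eta_n},
$$
so $\|\hat B-A_0\|=O_*(1)$.

Compare $\hat B$ with $\Pi\hat B\in\mathcal K$ in (A.12). This gives $\gamma^2\rho^2\le\eta_n+O_*(\sqrt{d/n})\rho$. Hence
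$$
\rho=O_*(\sqrt{d/n}),\qquad\mathcal R_n(\hat B)-\mathcal R_n(\Pi\hat B)=O_*(d/n).
$$
Since $\mathcal R_n(\Pi T)=v(T)^{\mathsf T}(\mathrm{Id}+\Xi)v(T)$, we also have
$$
\mathcal R_n(\Pi\hat B)-\mathcal R_n(A_0)=e+\zeta,\qquad|\zeta|\le O_*(n^{-1/2})\|\Pi\hat B-A_0\|.
$$
Using (2.1) again, $e\le|\zeta|+O_*(d/n)$. Thus $e\to0$ and $\mathcal R_n(\hat B)\to\tau^2$ in probability. Compactness in the fixed core space then gives $\operatorname{dist}(\hat B,\mathcal A)\to0$ in probability.

Under Assumption 2.2(i), $\zeta=O_*(n^{-1/2})$ and $n^{-1/2}=o(d/n)$. Under (ii), $|\zeta|\le O_*(n^{-1/2})\sqrt e$, which yields $e=O_*(d/n)$ and $\zeta=O_*(\sqrt d/n)$. In both cases
$$
\zeta=o_P(d/n),\qquad\mathcal E=O_*(d/n),\qquad\mathcal G=O_*(d/n).
\tag{A.16}
$$

**Step 3: a competitor.** Let $\ell$ be the projection of $g_{A_0}$ onto $\mathcal L(A_0)$, and let $Z$ be a nearest point to $g_{A_0}$ in $\mathcal N_0$. Then $\ell\perp Z$ and
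$$
\langle g_{A_0},\ell+Z\rangle=\|\ell\|^2+\|Z\|^2 .
$$
Both norms are given by (A.15) and are $O_P(\sqrt{d/n})$.

Apply Lemma A.2(b) to $T=A_0+Z$. With probability tending to one it gives $\tilde T\in\mathcal K$ with $\Pi\tilde T=A_0$ and $\|\tilde T^\perp-\ell-Z\|=o_P(\sqrt{d/n})$. By (2.1) and (A.14),
$$
\mathcal G\ge\frac{\tau^2}n\Big[\sum_m\operatorname{rank}_m(A_0)I_m+w(\mathcal N_0)^2\Big]-o_P(d/n).
\tag{A.17}
$$

**Step 4: localization.** Fix $\delta\in(0,1/2)$. Cover the compact set $\mathcal A$ by finitely many open balls with centers $A\in\mathcal A$ and radii $\frac\delta2\min(1,\lambda_A)$. By Step 2, with probability tending to one some center satisfies
$$
\|\hat B-A\|\le\delta\min(1,\lambda_A).
\tag{A.18}
$$
There are finitely many centers, so (A.15) applies to all of them at once. In the next two steps $A$ is a center satisfying (A.18), and the $O_*$ bounds do not depend on $\delta$.

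**Step 5: the exact formula.** Lemma A.2(a) gives $\hat B^\perp=\ell+Z+E$ with $\ell\in\mathcal L(A)$, $Z\in\mathcal N(A)$ and $\|E\|\le C\delta\rho$. Since $\ell\perp Z$, Cauchy–Schwarz, (A.15) and hypothesis 1 give
$$
\langle g_A,\ell+Z\rangle\le\big(\tau\sqrt{D/n}+o_P(\sqrt{d/n})\big)(1+C\delta)\rho .
$$
Use (A.13) to control $E$ and to replace $g_A$ by $g_{\hat B}$. Since $D=O(d)$,
$$
\langle g_{\hat B},\hat B^\perp\rangle\le\tau\sqrt{D/n}\,\rho+\delta\,O_*(d/n)+o_P(d/n).
$$
As $\delta$ is arbitrary, the middle term can be absorbed into the last. By (A.14) and (A.16),
$$
\mathcal G\le\frac{\tau^2D}n-e-\big(\rho-\tau\sqrt{D/n}\big)^2+o_P(d/n).
$$
On the other hand, (A.17) and hypothesis 2 give $\mathcal G\ge\tau^2D/n-o_P(d/n)$. Both subtracted terms must therefore be $o_P(d/n)$. It follows that $\mathcal E$ and $\mathcal G$ equal $\tau^2D/n+o_P(d/n)$. The moment bounds (A.16) upgrade this to $L^1$.

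**Step 6: the lower bound without Assumption 2.2.** Let $D_0$ be the minimum in (4.2), and let $\ell$ be the projection of $g_A-\hat B^\perp$ onto $\mathcal L(A)$. By (A.13), $\|\ell\|\le\tau\Lambda+\rho$.

Apply Lemma A.2(b) with $T=\hat B$. By (A.13), (A.14) and (A.18),
$$
-\eta_n\le\mathcal R_n(\tilde T)-\mathcal R_n(\hat B)\le-\|\ell\|^2+\delta\,O_*(d/n)+o_P(d/n).
$$
We also have $\rho\ge\|P_{\mathcal L(A)}g_A\|-\|\ell\|$. Since $\delta$ is arbitrary, (A.15) gives
$$
\mathcal E\ge\rho^2\ge\tau^2D_0/n-o_P(d/n).
$$
By (A.17), $\mathcal G$ satisfies the same lower bound. Both $\mathcal E$ and $\mathcal G+\eta_n$ are nonnegative, so these bounds pass to expectations. This proves (4.2). ∎

### A.6 Proof of Theorems 3.1–3.3

For $R_t\ge R$ we have $\mathcal A=\{B\}$ and $\tau=\sigma$, and Assumption 2.2(ii) holds with $c_1=1$. Put $j=R_t-R$ and $W=j\,\kappa(I_1,\dots,I_M)$. Lemma 3.1(a) and homogeneity give hypothesis 1 of Proposition A.1.

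Let $\mathcal N_0$ be the closure of the set of tensors of CP rank at most $j$ in $\bigotimes_mU_m^\perp$. Then $\mathcal N_0\subset\mathcal N(B)$ and $B+\mathcal N_0\subset\mathcal K$. Hypothesis 2 follows from Lemma 3.1(b) with $p_m=I_m-R$, and is trivial if $j=0$. This proves Theorems 3.1 and 3.2.

In Theorem 3.3 the inequality is (4.2). Since $s=t$, each $\mathcal N(A)$ is $\{0\}$. Equality under Assumption 2.2 follows from Proposition A.1 with $W=0$. ∎

### A.7 Proof of Theorems 4.1 and 4.2

Let $A\in\mathcal A$ have rank $s$, and put $S=\{m:t_m>s_m\}$. Suppose $t_m-s_m\ge j\geq1$ on $S$. We construct a cone $\mathcal N_0\subset\mathcal N(A)$ with
$$
A+\mathcal N_0\subset\mathcal K,\qquad w(\mathcal N_0)^2\ge j\,\kappa(I_S)-o(d).
$$

- If $S$ is empty, take $\{0\}$.
- If $|S|\ge2$, fix a unit vector in $\operatorname{col}(A_{(m)})$ for each $m\notin S$. Take the tensor product of these vectors with the closed cone of CP rank at most $j$ in $\bigotimes_{m\in S}U_m^\perp$. At least two modes lie in $U_m^\perp$, so this cone is orthogonal to $\mathcal U\oplus\mathcal L(A)$. Lemma 3.1(b) bounds its width.
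- If $S=\{m\}$, then $\prod_{l\ne m}s_l=\prod_{l\ne m}t_l\ge s_m+j$. Hence $\bigotimes_{l\ne m}\operatorname{col}(A_{(l)})$ contains a $j$-dimensional subspace orthogonal to the row space of $A_{(m)}$. Take its tensor product with $U_m^\perp$. This is a linear space of dimension $j(I_m-r_m)$.

If $t_m-s_m=j$ on $S$, Lemma 3.1(a) gives the matching bound $w(\mathcal N(A))^2\le j\,\kappa(I_S)+o(d)$. Proposition A.1 now proves Theorem 4.2.

For Theorem 4.1, we have $\mathcal A=\{B\}$ and $B+\mathcal N(B)\subset\mathcal K$. Proposition A.1 therefore applies with $\mathcal N_0=\mathcal N(B)$ and $W=w(\mathcal N(B))^2$. The stated bounds on $W$, and its value for equal excesses, follow from Lemma 3.1(a) and the construction above.

To obtain Remark 4.1, rescale so that $\sigma=1$. When $B\in\mathcal K$, the bounds in Steps 1 and 2 of Section A.5 do not depend on $B$, and they give $\|\hat B-B\|=O_*(\sqrt{d/n})$. In Steps 3–5, the errors depend on the core only through ratios of $O_P(\sqrt{d/n})$ quantities to $\lambda_B$. These ratios tend to zero by hypothesis. ∎

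### A.8 Proof of Propositions 3.1 and 4.1 and Corollary 5.1

For the propositions, divide the formulas and lower bounds of the theorems by the optimism at the true rank. Use $I_m/d\to a_m$ and $\kappa(I_S)\ge\sum_{m\in S}I_m$.

For the corollary, first let $j\ge R$. Theorem 3.2 and the convergence $\mathcal R_n(\hat B_R)\to\sigma^2$ in probability give
$$
n\log\frac{\mathcal R_n(\hat B_j)}{\mathcal R_n(\hat B_R)}+\pi(j-R)d=(j-R)\big(\pi-\kappa(a)\big)d+o_P(d).
$$
For $j<R$, the tensor $B$ is outside the model, so $\Delta>0$. By Proposition A.1, the criterion at $j$ exceeds that at $R$ by $n\log(1+\Delta^2/\sigma^2)+o_P(n)$. These two facts prove the selection statements.

Finally,
$$
(1+M/z)\log(1+z)\ge\frac{2(z+M)}{z+2}>2\qquad(M\ge3).
$$
The minimum in (3.2) is attained, so $\kappa(a)>2$ for cubic tensors. ∎
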